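\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}[2]{D_{\mathsf{KL}}(#1\,\|\,#2)}
\newcommand{\ds}{\mathsf{d}_\star}
\newcommand{\pdata}{p_{\mathsf{data}}}
\newcommand{\ph}{\widehat p}
\newcommand{\rh}{\widehat\rho}
\newcommand{\eb}{\bar\eta}
\newcommand{\ab}{\bar\alpha}
\newcommand{\scf}{\mathsf{s}}
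\newcommand{\Dn}{\mathsf{D}}
\newcommand{\Clip}{\mathsf{Clip}_B}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Mt}{\mathsf{M}_2^2}
\newcommand{\Lop}{L_{\mathrm{op}}}

\title{A short proof of high-accuracy sampling for diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Chewi, Daskalakis, and Rakhlin proved that first-order rejection sampling (FORS) reaches error $\delta$ with $\widetilde O(\ds\,\mathrm{polylog}(1/\delta))$ evaluations of an $L^2$-accurate score, where $\ds$ is the intrinsic dimension of the data. We give a short proof of their theorem, with the same algorithm, step sizes, and KL bound. It rests on one inequality: the KL error of FORS is at most a constant times the mean squared error of its estimator \emph{under the target}. The same inequality proves their refinement for non-uniformly Lipschitz scores, with one of its two smoothness assumptions removed.
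\end{abstract}

\section{Introduction}

Why should a rejection sampler tolerate a score that is accurate only on average?

For a discretized reverse SDE, the analogous question has a quick answer. Girsanov's theorem bounds the KL error by a squared drift error, averaged along the \emph{true} process \citep{Chen23,Benton24}. This is exactly the law under which the score is assumed to be accurate. The resulting number of steps, however, is polynomial in the inverse accuracy $1/\delta$.

\citet{CCDR} made that number polylogarithmic. Their sampler corrects each Gaussian step by \emph{first-order rejection sampling} (FORS), and their main theorem reads
\begin{equation}\label{eq:main}
\KL{p_1}{\ph_1}\lesssim \KL{p_K}{\ph_K}+K\delta+\sum_{k=1}^K\eta_k\varepsilon_k^2 .
\end{equation}
Here $K$ is the number of noise levels, $\eta_k$ is the step size, and $\varepsilon_k$ is the $L^2$ score error. The relative step size may be of order $1/(\ds\log(1/\delta)+\log^2(1/\delta))$.

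The obstacle in proving \eqref{eq:main} is that FORS evaluates the score at points drawn from its \emph{proposal}, while all available estimates hold under its \emph{target}. Transferring them requires the two laws to be close, which is part of what has to be shown. The original proof resolves this with an intermediate exact-score sampler, a self-bounding R\'enyi estimate, and five lemmas on changes of measure. This leads us to ask:
\begin{center}
\emph{Does FORS obey a Girsanov-type bound, in which every error is averaged under the target?}
\end{center}

\subsection{Our contribution}

We show that it does (Theorem~\ref{thm:stab}). FORS is derived by differentiating the logarithm of a density ratio along a Gaussian path. To analyze it, we differentiate the \emph{square root} of the ratio along that path. Squaring the result produces the ratio itself as a weight, and this weight turns the proposal into the target.

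\paragraph{The main theorem.}
We prove Theorem~4.3 and Corollary~4.4 of \citet{CCDR} in full (Theorem~\ref{thm:main} and Corollary~\ref{cor:main} below).\footnote{Statement numbers refer to the arXiv version of \citet{CCDR} that contains the intrinsic-dimension results.} Given Theorem~\ref{thm:stab}, the score errors are handled by the triangle inequality, and the clipping error by a single moment bound. That bound follows from Cauchy--Schwarz and explicit Gaussian integrals (Lemma~\ref{lem:replica}). Apart from elementary facts, the only result we import is the Gaussian log-Sobolev inequality.

\paragraph{The Lipschitz refinement.}
A different moment bound gives their Theorem~4.9 (Theorem~\ref{thm:lip} below). Since nothing is estimated under the proposal, their assumption that the score is also smooth under the proposal becomes unnecessary. Under an operator-norm bound $\Lop$, this lowers the complexity from $\widetilde O(\min\{\sqrt{d\Lop},\,\ds^{2/3}\Lop^{1/3}\})$ to $\widetilde O(\sqrt{\ds\Lop})$.

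We do not revisit the results of that paper on log-concave sampling.

\subsection{Related work}

\paragraph{High-accuracy diffusion sampling.}
The algorithm studied here, including its proposal, path, and clipped estimator, is due to \citet{CCDR}; see \citet{Lu26} for an exposition of FORS. Its acceptance rule descends from Bernoulli factories and exact simulation \citep{KO94,BR05}. \citet{GCS26} independently obtained high accuracy under stronger conditions on the score error.

\paragraph{Subsequent work.}
\citet{CCCLWZ} and \citet{WZ26} use new samplers, with adaptive steps and parametrix corrections, to trade score accuracy for as few as $\widetilde O(\sqrt d)$ queries. At linear query cost, their main theorems resemble \eqref{eq:main} but carry more logarithmic factors. The first is stated in Hellinger distance, and the second for data in a cube. We know of no earlier simplification of the proof of \eqref{eq:main}, so Appendix~\ref{app:disc} compares our argument with the original.

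\paragraph{Sources of the techniques.}
Interpolating along a Gaussian path whose position and velocity are independent is the Maurey--Pisier method \citep{Pisier86}. Our passage from Hellinger distance to KL combines the standard comparison for bounded density ratios \citep{BM98} with a truncation, in the spirit of tightening a defective log-Sobolev inequality \citep[Chapter~5]{BGL14}.

Posterior bounds by covering numbers appear in \citet{LY24}, \citet{HWC26}, and \citet{CCDR}. For discrete data, \citet{ABZ26} use an independent posterior draw to bound posterior moments by the R\'enyi entropy of order $1/2$. Lemma~\ref{lem:replica} uses such a draw as well, together with the Hellinger affinity argument familiar from posterior contraction \citep{Zhang06}. The martingale representation used for Theorem~\ref{thm:lip} is standard, and \citet{CCDR} also use it.

\subsection{Notation}

We fix a clipping level $B=\Theta(1)$ and write $\Clip$ for the projection of $\R$ onto $[-B,B]$. The relation $a\lesssim b$ means $a\le Cb$, and $a\gg b$ means $a\ge Cb$ for a sufficiently large $C$. These constants depend only on $B$ and on any constant implicit in the hypotheses. Distributions are identified with their densities, and $t_+=\max\{t,0\}$. The notation $\widetilde O$ suppresses logarithmic factors.

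\section{Background on diffusion models}

We keep the setting of \citet{CCDR}. Given $\alpha_k,\eta_k>0$, the forward chain in $\R^d$ is
\[
X_0\sim\pdata,\qquad X_{k+1}\mid X_k\sim\Nor(\alpha_kX_k,\alpha_k^2\eta_k\Id).
\]
Thus $X_k\mid X_0\sim\Nor(\ab_kX_0,\sigma_k^2\Id)$, where $\ab_k=\prod_{j<k}\alpha_j$, $\sigma_0=0$, and $\sigma_{k+1}^2=\alpha_k^2(\sigma_k^2+\eta_k)$. The law of $X_k$ is $p_k$, and the goal is to sample from $p_1$. We assume $\Mt=\E\|X_0\|^2<\infty$, although Theorem~\ref{thm:main} does not use this. For $k\ge1$, set
\[
h_k=\frac{\eta_k}{\sigma_k^2},\qquad \eb_k=\frac{\eta_k}{1+h_k},\qquad
\lambda_k=\frac{\ab_k}{\sigma_k^2},\qquad \tau_k=\frac{\sigma_k^2}{\ab_k^2}.
\]
Substitution gives
\begin{equation}\label{eq:param}
\tau_{k+1}=(1+h_k)\tau_k,\qquad \frac{\lambda_k}{\lambda_{k+1}}=\alpha_k(1+h_k),\qquad
\lambda_k^2\eb_k=\frac{h_k}{\tau_{k+1}}.
\end{equation}
We realize the chain as $X_k=\ab_kY_{\tau_k}$, where $(Y_\tau)_{\tau\ge0}$ is a Brownian motion started at $Y_0=X_0$. The density of $X_k$ given $X_{k+1}=y$ is positive and smooth:
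\begin{equation}\label{eq:back}
\rho_k(x\mid y)\propto p_k(x)\exp\Bigl(-\frac{\|x-y/\alpha_k\|^2}{2\eta_k}\Bigr).
\end{equation}

\paragraph{Scores and denoisers.}
Let $\scf_k^\star=\nabla\log p_k$ and $\Dn_k^\star(x)=\E[X_0\mid X_k=x]$. Tweedie's formula states that $\Dn_k^\star(x)=(x+\sigma_k^2\scf_k^\star(x))/\ab_k$. The sampler is given measurable estimates $\scf_k$, and we put
\[
\Dn_k(x)=\frac{x+\sigma_k^2\scf_k(x)}{\ab_k},\qquad
\varepsilon_k^2=\E\|\scf_k(X_k)-\scf_k^\star(X_k)\|^2 .
\]
In particular, $\lambda_k(\Dn_k-\Dn_k^\star)=\scf_k-\scf_k^\star$.

\paragraph{Road map.}
Section~\ref{sec:tilt} states the inequality for one call to FORS, and Section~\ref{sec:diff} applies it to \eqref{eq:back}. The appendices contain all proofs.

\section{Key inequality: stability of Gaussian tilts}\label{sec:tilt}

\subsection{First-order rejection sampling}

FORS takes a proposal $q$ and, for each $x$, a random estimator with values in $[-B,B]$ and mean $w(x)$. It repeats the following trial until a point is accepted.
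\begin{enumerate}
\item Draw $x\sim q$ and, independently, $J\sim\mathsf{Poisson}(2B)$.
\item Draw independent copies $F_1,\dots,F_J$ of the estimator at $x$.
\item Accept $x$ with probability $\prod_{j\le J}\frac{B+F_j}{2B}$.
\end{enumerate}
Given $x$, the acceptance probability is $\E\bigl(\frac{B+w(x)}{2B}\bigr)^J=e^{w(x)-B}$. Hence the output has density
\begin{equation}\label{eq:out}
\rh=qe^w/Z,\qquad Z=\E_qe^w\in[e^{-B},e^B].
\end{equation}

\paragraph{The path.}
Let $q=\Nor(g,\eb\Id)$. \citet{CCDR} draw a seed $\omega=(\hat x,z)$ from $\Nor(g,\frac12\eb\Id)\otimes\Nor(0,\frac12\eb\Id)$ and, with $\theta_r=\frac{2\pi}3(1-r)$, define
\[
\gamma_r=a_rx+(1-a_r)\hat x+b_rz,\qquad
a_r=\tfrac13(1+2\cos\theta_r),\quad b_r=\tfrac2{\sqrt3}\sin\theta_r,\qquad r\in[0,1].
\]
The path ends at $\gamma_1=x$, and its starting point $\gamma_0=\hat x+z$ depends only on the seed. For $x\sim q$ independent of $\omega$, and for every $r$,
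\begin{equation}\label{eq:path}
(\gamma_r,\dot\gamma_r)\sim q\otimes\Nor(0,c\eb\Id),\qquad c=8\pi^2/27\in[1,3].
\end{equation}
Indeed, the pair is jointly Gaussian with mean $(g,0)$. In units of $\eb\Id$, its variances are $a_r^2+\frac12(1-a_r)^2+\frac12b_r^2=1$ and $\frac32\dot a_r^2+\frac12\dot b_r^2=c$. The cross-covariance is half the derivative of the first variance, so it vanishes.

\subsection{Sampling from Gaussian tilts with an arbitrary estimator}

For a target $\rho$, define
\[
W(x,\xi)=\bigl\langle\xi,\nabla\log(\rho/q)(x)\bigr\rangle .
\]
The average of $W(\gamma_r,\dot\gamma_r)$ over $\omega$ and $r\sim\mathsf{Unif}[0,1]$ equals $\log(\rho/q)(x)$ up to an additive constant, whenever it exists. So $W$ is the ideal estimator. The next theorem bounds the cost of replacing it by any bounded function.

\begin{theorem}[Stability of FORS]\label{thm:stab}
Let $\rho$ be a positive $C^1$ probability density, and let $F:\R^d\times\R^d\to[-B,B]$ be measurable. Run FORS with proposal $q=\Nor(g,\eb\Id)$ and estimator $F(\gamma_r,\dot\gamma_r)$, where each copy uses a fresh seed and a fresh $r\sim\mathsf{Unif}[0,1]$. Then the output law $\rh$ satisfies
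\[
\KL{\rho}{\rh}\lesssim \cE\coloneqq\E_{(x,\xi)\sim\rho\otimes\Nor(0,c\eb\Id)}\bigl(W(x,\xi)-F(x,\xi)\bigr)^2 .
\]
\end{theorem}

The theorem does not assume that $\rho$ is close to $q$. Its proof is in Appendix~\ref{app:fors}.

\section{Diffusion sampling}\label{sec:diff}

\subsection{Intrinsic dimension}

\begin{definition}[{\citealp[Definition~4.1]{CCDR}}]
Let $N(r)\in\{1,2,\dots,\infty\}$ be the least number of closed balls of radius $r$ that cover the support of $\pdata$. The intrinsic dimension is\footnote{In this definition, \citet{CCDR} write $\sigma_0^2$ for the variance of $X_1$ given $X_0$. Their $\sigma_0^2/\alpha_0^2$ is our $\tau_1$.}
\[
\ds=1\vee\Bigl(d\wedge\inf_{r\ge0}\Bigl\{\log N(r)+\frac{r^2}{\tau_1}\Bigr\}\Bigr).
\]
\end{definition}

The data distribution enters the main theorem only through the next lemma, proved in Appendix~\ref{app:replica}.

\begin{lemma}\label{lem:replica}
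Let $\tau\ge\tau_1$, and let $Y_0'$ be a conditionally independent copy of $Y_0$ given $Y_\tau$. Then
\[
\E\exp\Bigl(\frac{\|Y_0-Y_0'\|^2}{16\tau}\Bigr)\le e^{2\ds}.
\]
\end{lemma}

\subsection{Algorithm and main theorem}

The sampler of \citet{CCDR} starts from a draw of $\ph_K$. For $k=K-1,\dots,1$, it replaces its current point $y$ by the output of FORS, run as in Theorem~\ref{thm:stab} with
\begin{equation}\label{eq:alg}
q=\Nor\bigl(y/\alpha_k+\alpha_k\eta_k\scf_{k+1}(y),\,\eb_k\Id\bigr),\qquad
F(x,\xi)=\Clip\bigl(\lambda_k\langle\xi,\Dn_k(x)-\Dn_{k+1}(y)\rangle\bigr).
\end{equation}
Let $\rh_k(\cdot\mid y)$ be the law of this output, and let $\ph_1$ be the law of the final point.

Theorem~\ref{thm:stab} expresses the error of one step in terms of the forward chain alone. Define
\[
\Delta_k=\Dn_k^\star(X_k)-\Dn_{k+1}^\star(X_{k+1}),\qquad W_k^\star=\lambda_k\langle\xi,\Delta_k\rangle,
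\]
where $\xi\sim\Nor(0,c\eb_k\Id)$ is independent of the process $Y$.

\begin{proposition}\label{prop:step}
If $1\le k<K$ and $h_k\le1$, then
\[
\E\KL{\rho_k(\cdot\mid X_{k+1})}{\rh_k(\cdot\mid X_{k+1})}
\lesssim\E(|W_k^\star|-B)_+^2+\eta_k\varepsilon_k^2+\alpha_k^2\eta_k\varepsilon_{k+1}^2 .
\]
\end{proposition}

Bounding the first term by Lemma~\ref{lem:replica} and summing over $k$ gives the main theorem.

\begin{theorem}[{\citealp[Theorem~4.3]{CCDR}}]\label{thm:main}
Let $\delta\in(0,\frac12]$. Assume that for $1\le k<K$ we have $\alpha_k^2\eta_k\lesssim\eta_{k+1}$ and
\begin{equation}\label{eq:stepsize}
\frac{\sigma_k^2}{\eta_k}\gg\ds\log(1/\delta)+\log^2(1/\delta).
\end{equation}
Then
\[
\KL{p_1}{\ph_1}\lesssim\KL{p_K}{\ph_K}+K\delta+\sum_{k=1}^K\eta_k\varepsilon_k^2 .
\]
\end{theorem}

\begin{corollary}[{\citealp[Corollary~4.4]{CCDR}}]\label{cor:main}
Let $\delta\in(0,\frac12]$, $\sigma_1\in(0,1)$, and $\kappa=1+\Mt/\sigma_1^2$. There is a variance-preserving schedule, meaning $\ab_k^2+\sigma_k^2=1$, with
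\[
K\lesssim\bigl(\ds+\log(\kappa/\delta)\bigr)\log^2(\ds\kappa/\delta),
\]
for which $\ph_K=\Nor(0,\sigma_K^2\Id)$ gives $\KL{p_1}{\ph_1}\lesssim\delta^2+\sum_{k\le K}\eta_k\varepsilon_k^2$. With probability at least $1-\delta$, the sampler makes $O(K)$ score queries.
\end{corollary}

For such a schedule, $\E\|X_1-X_0\|^2\le\sigma_1^2(d+\Mt)$. The choice $\sigma_1^2=\delta^2/(d+\Mt)$ therefore puts $p_1$ within $\delta$ of $\pdata$ in Wasserstein distance, and hence in the bounded Lipschitz metric. The query count is then $O(\ds\log^3((d+\Mt)/\delta))$.

\subsection{Refinement under a non-uniform Lipschitz condition}

Let $m_\tau(y)=\E[Y_0\mid Y_\tau=y]$ and $\Sigma_\tau=\nabla m_\tau(Y_\tau)=\tau^{-1}\mathrm{Cov}(Y_0\mid Y_\tau)$. Since $\tr\Sigma_\tau=\E[\|Y_0-Y_0'\|^2\mid Y_\tau]/(2\tau)$, Lemma~\ref{lem:replica} and Jensen's inequality give
\begin{equation}\label{eq:trace}
\E\exp(\tr\Sigma_\tau/8)\le e^{2\ds}\qquad\text{for }\tau\ge\tau_1.
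\end{equation}

\begin{theorem}\label{thm:lip}
Let $\delta\in(0,\frac12]$ and $L\ge1$, and assume that
\begin{equation}\label{eq:lip}
\PP(\|\Sigma_\tau\|_{\mathrm F}>L)\le\delta/\ds^2\qquad\text{for all }\tau\ge\tau_1 .
\end{equation}
Then Theorem~\ref{thm:main} holds with \eqref{eq:stepsize} replaced by $\sigma_k^2/\eta_k\gg L\log(1/\delta)$.
\end{theorem}

Theorem~4.9 of \citet{CCDR} assumes \eqref{eq:lip} with $\delta/\ds^5$ on the right. It also assumes the same bound after one exact-score proposal step (their Assumption~4.8), and it requires $\sigma_k^2/\eta_k\gg L\log(\ds/\delta)+\log^2(1/\delta)$.\footnote{That statement does not repeat the condition $\alpha_k^2\eta_k\lesssim\eta_{k+1}$. In both proofs, the condition serves only to collect the score errors into one sum.}

If \eqref{eq:lip} holds with $(\delta/(\ds\kappa))^4$ in place of $\delta$, then Corollary~\ref{cor:main} holds with $K\lesssim L\log^2(\ds\kappa/\delta)$; see Appendix~\ref{app:cor}.

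Suppose instead that $\PP(\|\Sigma_\tau\|_{\mathrm{op}}>\Lop)\le\delta/(2\ds^2)$ for all $\tau\ge\tau_1$, where $\Lop\ge1$. As in their Proposition~4.7, we use $\|\Sigma_\tau\|_{\mathrm F}^2\le\|\Sigma_\tau\|_{\mathrm{op}}\tr\Sigma_\tau$. Markov's inequality and \eqref{eq:trace} then give \eqref{eq:lip} with $L^2=8\Lop(2\ds+\log(2\ds^2/\delta))$. The resulting complexity is $\widetilde O(\sqrt{\ds\Lop})$.

\section{Conclusion}

FORS can be analyzed in the same way as a discretized SDE: bound the KL error by a mean squared error under the true process, then estimate an increment of the denoiser. High accuracy arises because FORS pays only for the part of $W_k^\star$ that exceeds the clipping level.

\appendix

\section{Discussion: comparison with the original proof}\label{app:disc}

The two proofs share the output formula \eqref{eq:out}, the path law \eqref{eq:path}, and the chain rule for KL. They differ as follows.
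\begin{itemize}
\item \citet{CCDR} place an exact-score clipped kernel between $\rho_k$ and $\rh_k$ and compare it with each (their Propositions~F.2 and~F.3, using Lemmas~B.10--B.14 and~C.1). This involves two Gaussian proposals, two laws for the seed, and a R\'enyi bound that must be solved for its own left side. Theorem~\ref{thm:stab} compares $\rho_k$ with $\rh_k$ directly. It treats clipping, score error, and the error in the proposal mean as one $L^2$ error.
\item Their posterior estimate (Proposition~E.8) controls the numerator and denominator in Bayes' formula on separate good events, takes a union bound over a cover, and integrates the tail. Lemma~\ref{lem:replica} is a direct computation in expectation.
\item Their Lipschitz theorem further uses coverage estimates and differentiates the clipped estimator (Propositions~E.2 and~F.4, Lemma~F.5). Checking its extra assumption takes a probability-flow argument (Proposition~E.3). Here it needs only the moment computation in Appendix~\ref{app:lip}.
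\end{itemize}

\section{Technical tools}

\paragraph{Gaussian log-Sobolev inequality.}
For $q=\Nor(g,\eb\Id)$ and every locally Lipschitz $\psi\in L^2(q)$, the inequality of \citet{Gross75} states that
\begin{equation}\label{eq:lsi}
\E_q[\psi^2\log\psi^2]\le\E_q[\psi^2]\log\E_q[\psi^2]+2\eb\,\E_q\|\nabla\psi\|^2 .
\end{equation}

\paragraph{Two moment bounds.}
Let $n\ge1$ be an integer. If $V\ge0$ and $\E e^V\le e^D$, then
\begin{equation}\label{eq:mom}
\E V^n\le(D+n)^n .
\end{equation}
Indeed, $t_+^n\le n^ne^t$ gives $\E(V-D)_+^n\le n^n$, and Minkowski's inequality finishes the proof.

If $G\sim\Nor(0,s\Id)$ is independent of a random vector $\Delta$, then
\begin{equation}\label{eq:clip}
\E(|\langle G,\Delta\rangle|-B)_+^2\le B^2\Bigl(\frac{ns}{B^2}\Bigr)^n\E\|\Delta\|^{2n}.
\end{equation}
This follows from $(|t|-B)_+^2\le B^2(t/B)^{2n}$, since the $2n$-th moment of $\Nor(0,1)$ is $(2n-1)!!\le n^n$.

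\section{Analysis of FORS}\label{app:fors}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
We may assume $\cE<\infty$. Put $f=\sqrt{\rho/q}$ and $u=\sqrt{\rho/\rh}$. By \eqref{eq:out},
\[
u=\sqrt Z\,fe^{-w/2},\qquad e^{-B}f\le u\le e^Bf,\qquad \rh\le e^{2B}q .
\]

\textbf{Step 1: differentiate the square root along the path.}
Let $A_r=\int_0^rF(\gamma_s,\dot\gamma_s)\,ds$. Then $|A_r|\le B$ and $w(x)=\E_\omega A_1$. The function $r\mapsto f(\gamma_r)e^{-A_r/2}$ is absolutely continuous. It starts at $f(\gamma_0)$ and ends at $U(x,\omega)\coloneqq f(x)e^{-A_1/2}$, so
\[
U(x,\omega)-f(\gamma_0)=\frac12\int_0^1e^{-A_r/2}\,f(\gamma_r)\,(W-F)(\gamma_r,\dot\gamma_r)\,dr .
\]
Square, apply Cauchy--Schwarz in $r$, and average over $x\sim q$ and $\omega$. By \eqref{eq:path} and the identity $f^2q=\rho$,
\[
\E\bigl(U(x,\omega)-f(\gamma_0)\bigr)^2\le\tfrac14e^B\cE .
\]
Now draw $x'\sim q$ independently, and write $U=U(x,\omega)$ and $U'=U(x',\omega)$ with the same seed. The two paths have the same starting point, so
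\begin{equation}\label{eq:UU}
\E(U-U')^2\le e^B\cE .
\end{equation}

\textbf{Step 2: average out the seed.}
We have $u(x)=\sqrt Z\exp(\E_\omega\log U)$. Jensen's inequality therefore gives $u(x)/u(x')\le\E_\omega[U/U']$. Since $u(x')/U'\le e^{3B/2}$,
\[
u(x)-u(x')\le\E_\omega\Bigl[\frac{u(x')}{U'}\,(U-U')\Bigr]\le e^{3B/2}\,\E_\omega|U-U'| .
\]
By symmetry, the right side also bounds $|u(x)-u(x')|$. As $\E_{\rh}u^2=1$, we have $0\le\E_{\rh}u\le1$. Using $\rh\le e^{2B}q$ and \eqref{eq:UU}, we obtain the Hellinger bound
\begin{equation}\label{eq:hel}
H\coloneqq\E_{\rh}(u-1)^2=2-2\E_{\rh}u\le2-2(\E_{\rh}u)^2
=\E_{\rh\otimes\rh}\bigl(u(x)-u(x')\bigr)^2\le e^{8B}\cE .
\end{equation}

\textbf{Step 3: pass from Hellinger to KL.}
Let $R=2e^B$ and $S=\{f>R\}$. On $S$ we have $u>2$, hence $u^2\le4(u-1)^2$ and $\rho(S)\le4H$. Write
\[
\KL{\rho}{\rh}=\E_{\rh}[u^2\log u^2-u^2+1].
\]
Outside $S$ we have $u\le e^BR$, so the integrand is at most $(u^2-1)^2\lesssim(u-1)^2$. On $S$ it is at most $u^2\log(e^{2B}f^2)$. Hence
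\begin{equation}\label{eq:split}
\KL{\rho}{\rh}\lesssim H+\E_\rho[\one_S\log(f^2/R^2)] .
\end{equation}
Apply \eqref{eq:lsi} to $\psi=\max\{f/R,1\}$. With $v=\nabla\log(\rho/q)$, we have $\nabla\psi=\one_Sfv/(2R)$ almost everywhere. Also $1\le\E_q\psi^2\le1+t$ for $t=\rho(S)/R^2\le1$, and $(1+t)\log(1+t)\le2t$. After multiplication by $R^2$, this yields
\[
\E_\rho[\one_S\log(f^2/R^2)]\le2\rho(S)+\tfrac12\E_\rho[\one_S\,\eb\|v\|^2].
\]
Finally, $c\ge1$ and $|F|\le B$ imply $\eb\|v\|^2\le\E_\xi W^2\le2B^2+2\E_\xi(W-F)^2$ pointwise. The last display is thus at most $(2+B^2)\rho(S)+\cE\lesssim H+\cE$. The theorem follows from \eqref{eq:hel} and \eqref{eq:split}.
\end{proof}

\section{A structural property of the diffusion process}\label{app:replica}

\begin{proof}[Proof of Lemma~\ref{lem:replica}]
Set $V=\|Y_0-Y_0'\|^2/(16\tau)$. The pairs $(Y_0,Y_\tau)$ and $(Y_0',Y_\tau)$ have the same law.

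\textbf{The bound by $d$.}
Both $G=(Y_\tau-Y_0)/\sqrt\tau$ and $G'=(Y_\tau-Y_0')/\sqrt\tau$ are standard Gaussian, and $V\le(\|G\|^2+\|G'\|^2)/8$. By Cauchy--Schwarz, $\E e^V\le\E e^{\|G\|^2/4}=2^{d/2}$.

\textbf{The bound by covering numbers.}
Let $\varphi_x$ be the density of $\Nor(x,\tau\Id)$, and let $\pi$ be the density of $Y_\tau$. Completing the square gives
\begin{equation}\label{eq:gauss}
\int\sqrt{\varphi_x\varphi_{x'}}=e^{-\|x-x'\|^2/(8\tau)},\qquad
\int\frac{\varphi_x^2}{\varphi_{x'}}=e^{\|x-x'\|^2/\tau}.
\end{equation}
Put $\Lambda=(\varphi_{Y_0}/\pi)(Y_\tau)$ and $\Lambda'=(\varphi_{Y_0'}/\pi)(Y_\tau)$. The triple $(Y_0,Y_0',Y_\tau)$ has law
\[
\frac{\varphi_x(y)\varphi_{x'}(y)}{\pi(y)}\,\pdata(dx)\,\pdata(dx')\,dy,
\]
so the first identity in \eqref{eq:gauss} says that $\E[e^{2V}/\sqrt{\Lambda\Lambda'}]=1$. Two applications of Cauchy--Schwarz give
\[
(\E e^V)^2\le\E\sqrt{\Lambda\Lambda'}\le\E\Lambda .
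\]
Fix $r$ with $N(r)<\infty$. By partitioning the support, write $\pdata=\sum_it_i\mu_i$ as a mixture of at most $N(r)$ probability measures, each carried by a set of diameter at most $2r$, with all $t_i>0$. Then $\pi\ge t_i\int\varphi_{x'}\,\mu_i(dx')$, so $t_i/\pi\le\int\varphi_{x'}^{-1}\,\mu_i(dx')$ by Jensen's inequality. The second identity in \eqref{eq:gauss} gives
\[
\E\Lambda=\sum_i\int\Bigl(\int\frac{t_i\varphi_x^2}{\pi}\Bigr)\mu_i(dx)
\le\sum_i\iint e^{\|x-x'\|^2/\tau}\,\mu_i(dx)\,\mu_i(dx')\le N(r)\,e^{4r^2/\tau}.
\]
Thus $\log\E e^V\le2(\log N(r)+r^2/\tau_1)$. Take the infimum over $r$ and combine the two bounds.
\end{proof}

\section{Proofs for Section~\ref{sec:diff}}

\subsection{Single-step analysis}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Fix $y$, and let $g$ be the mean of the proposal $q$ in \eqref{eq:alg}. By the definitions, $g/\eb_k=y/(\alpha_k\eta_k)+\lambda_k\Dn_{k+1}(y)$. Together with \eqref{eq:back} and Tweedie's formula, this gives
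\[
\nabla\log q(x)=\lambda_k\Dn_{k+1}(y)-\frac x{\eb_k}+\frac y{\alpha_k\eta_k},\qquad
\nabla_x\log\rho_k(x\mid y)=\lambda_k\Dn_k^\star(x)-\frac x{\eb_k}+\frac y{\alpha_k\eta_k}.
\]
The ideal estimator for $\rho_k(\cdot\mid y)$ is therefore $W(x,\xi)=\lambda_k\langle\xi,\Dn_k^\star(x)-\Dn_{k+1}(y)\rangle$.

Apply Theorem~\ref{thm:stab} and average over $y\sim p_{k+1}$. The expected KL error is then $\lesssim\E(W-F)^2$, evaluated at $(x,y)=(X_k,X_{k+1})$. For $j\in\{k,k+1\}$, let $\zeta_j=\lambda_k\langle\xi,(\Dn_j-\Dn_j^\star)(X_j)\rangle$. Then
\[
W=W_k^\star-\zeta_{k+1},\qquad F=\Clip(W_k^\star+\zeta_k-\zeta_{k+1}).
\]
Since $\Clip$ is $1$-Lipschitz,
\[
|W-F|\le(|W_k^\star|-B)_++|\zeta_k|+2|\zeta_{k+1}| .
\]
By \eqref{eq:param}, we have $\E\zeta_k^2=c\eb_k\varepsilon_k^2\le3\eta_k\varepsilon_k^2$ and $\E\zeta_{k+1}^2=c(1+h_k)\alpha_k^2\eta_k\varepsilon_{k+1}^2\le6\alpha_k^2\eta_k\varepsilon_{k+1}^2$.
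\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Data processing and the chain rule give
\[
\KL{p_1}{\ph_1}\le\KL{p_K}{\ph_K}+\sum_{k=1}^{K-1}\E\KL{\rho_k(\cdot\mid X_{k+1})}{\rh_k(\cdot\mid X_{k+1})}.
\]
The step-size condition ensures $h_k\le1$. By Proposition~\ref{prop:step} and $\alpha_k^2\eta_k\lesssim\eta_{k+1}$, it remains to show that
\begin{equation}\label{eq:goal}
\E(|W_k^\star|-B)_+^2\lesssim\delta .
\end{equation}
Let $n=\lceil\log(1/\delta)\rceil\le3\log(1/\delta)$. Given $X_{k+1}$, draw $X_0'$ from the posterior of $X_0$, independently of $(X_0,X_k)$. The Markov property gives $\Delta_k=\E[X_0-X_0'\mid X_k,X_{k+1}]$. By Jensen's inequality, Lemma~\ref{lem:replica}, and \eqref{eq:mom},
\[
\E\|\Delta_k\|^{2n}\le\E\|X_0-X_0'\|^{2n}\le\bigl(16\tau_{k+1}(2\ds+n)\bigr)^n .
\]
By \eqref{eq:param}, the vector $\lambda_k\xi$ has law $\Nor(0,s\Id)$ with $s\le3h_k/\tau_{k+1}$. Hence \eqref{eq:clip} gives
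\[
\E(|W_k^\star|-B)_+^2\le B^2\Bigl(\frac{48\,h_k\,n\,(2\ds+n)}{B^2}\Bigr)^n\le B^2e^{-n}\le B^2\delta,
\]
where the middle inequality follows from \eqref{eq:stepsize}. \qed

\subsection{Proof of Theorem~\ref{thm:lip}}\label{app:lip}

Again $h_k\le1$, and it suffices to prove \eqref{eq:goal}. Keep $n=\lceil\log(1/\delta)\rceil$, and put $T=\tau_{k+1}$ and $t=\tau_{k+1}-\tau_k\le h_kT$.

We use the time-reversal theorem of \citet{HP86}. It states that $\bar Y_s=Y_{T-s}$ solves $d\bar Y_s=\nabla\log\pi_{T-s}(\bar Y_s)\,ds+d\beta_s$ for $s<T$, where $\pi_\tau$ is the density of $Y_\tau$ and $\beta$ is a Brownian motion in the filtration of $\bar Y$. The process $m_{T-s}(\bar Y_s)$ is the conditional expectation of $Y_0$ in this filtration, so it is a martingale. Its drift in It\^o's formula therefore vanishes, and $\Delta_k=\int_0^t\Sigma_{T-s}\,d\beta_s$.

Split this integral as $M_t+M_t'$, where $M$ integrates over the times at which $\|\Sigma_{T-s}\|_{\mathrm F}\le L$ and $M'$ over the remaining times. Then
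\[
(|W_k^\star|-B)_+\le(|\langle\lambda_k\xi,M_t\rangle|-B)_++|\langle\lambda_k\xi,M_t'\rangle| .
\]

\textbf{The bounded part.}
For integers $j\ge1$, It\^o's formula gives
\[
\E\|M_s\|^{2j}\le j(2j-1)L^2\int_0^s\E\|M_{s'}\|^{2j-2}\,ds'.
\]
By induction, $\E\|M_t\|^{2n}\le(2n-1)!!\,(L^2t)^n\le(nL^2h_kT)^n$. Since $1/h_k\gg Ln$, inequality \eqref{eq:clip} gives
\[
\E(|\langle\lambda_k\xi,M_t\rangle|-B)_+^2\le B^2\Bigl(\frac{3n^2L^2h_k^2}{B^2}\Bigr)^n\le B^2\delta .
\]

\textbf{The remainder.}
Let $D=8(2\ds+n)$ and $\tau\ge\tau_1$. From $x_+^2\le e^x$ and \eqref{eq:trace}, we get $\E(\tr\Sigma_\tau-D)_+^2\le64e^{-n}$. Also $\|\Sigma_\tau\|_{\mathrm F}\le\tr\Sigma_\tau\le D+(\tr\Sigma_\tau-D)_+$. Thus \eqref{eq:lip} implies
\[
\E\bigl[\|\Sigma_\tau\|_{\mathrm F}^2\,\one\{\|\Sigma_\tau\|_{\mathrm F}>L\}\bigr]\le2D^2\delta/\ds^2+128\delta\lesssim n^2\delta .
\]
By It\^o's isometry, $\E\langle\lambda_k\xi,M_t'\rangle^2\lesssim(h_k/T)\,t\,n^2\delta\le h_k^2n^2\delta\le\delta$. This proves \eqref{eq:goal}. \qed

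\subsection{Proof of Corollary~\ref{cor:main}}\label{app:cor}

Let $\ell=4\log(\ds\kappa/\delta)$ and $1/h=C\ell(\ds+\ell)$, with $C$ large. Starting from $\tau_1=\sigma_1^2/(1-\sigma_1^2)$, take
\[
\tau_{k+1}=(1+h)\tau_k,\qquad \sigma_k^2=1-\ab_k^2=\frac{\tau_k}{1+\tau_k},\qquad
K=1+\lceil2h^{-1}\log(\kappa/\delta^2)\rceil .
\]
This $K$ has the stated order, because $\log\ds\le\ds$. Since $\eta_k=h\sigma_k^2$ increases and $\alpha_k\le1$, Theorem~\ref{thm:main} applies with $e^{-\ell}$ in place of $\delta$. We have $K\lesssim\ds\ell^3\lesssim e^{\ell/2}$, so $Ke^{-\ell}\lesssim\delta^2$. Moreover, $\tau_K\ge\sigma_1^2\kappa/\delta^2$, and convexity of KL gives $\KL{p_K}{\ph_K}\le\Mt/(2\tau_K)\le\delta^2$. This proves the error bound.

If \eqref{eq:lip} holds with $e^{-\ell}$ in place of $\delta$, then Theorems~\ref{thm:main} and~\ref{thm:lip} allow $1/h=C\ell\min\{L,\ds+\ell\}$. The same computation gives $K\lesssim L\ell^2$.

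To count queries, list the Poisson variables of all successive trials as an i.i.d.\ sequence $J_1,J_2,\dots$. Each step makes one query for its proposal, and trial $i$ makes $J_i$ further queries. A trial with $J_i=0$ always accepts, and this event has probability $e^{-2B}$. Let $N=\lceil C'(K+\log(1/\delta))\rceil$, with $C'$ large. By Chernoff bounds, with probability at least $1-\delta$, the first $N$ terms include $K$ zeros and have sum at most $4BN$. On this event the sampler stops after $O(N)=O(K)$ queries. \qed

\end{document}
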